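# Independent Q-Learning with a Long Horizon Is Globally Optimal in Cooperative Markov Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In *independent Q-learning* (IQL), every agent runs ordinary Q-learning and ignores the others. IQL is known to settle on poor equilibria even in small cooperative games, and published guarantees of team optimality concern modified algorithms. We prove such a guarantee for IQL itself. Take any irreducible cooperative Markov game, a small constant step size, and a small constant exploration rate $\epsilon$. If the discount factor satisfies $1-\gamma\le\epsilon^K$ for a suitable $K$, then from any initialization the agents play globally optimal joint actions in all but an arbitrarily small long-run fraction of the steps. Rewards and transitions may be random, and the number of agents is arbitrary. We also show that the conclusion fails when $\gamma$ is held fixed as $\epsilon\to0$.

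## 1 Introduction

Cooperative multi-agent reinforcement learning concerns agents who share an unknown environment and a reward but choose their actions separately. Its central difficulty is coordination: a joint policy can be far from optimal although no single agent can improve it.

Algorithms for this problem fall into two groups. *Joint-action learners* observe everyone's actions and keep tables of size exponential in the number of agents. *Independent learners* see only the state, their own action and their reward. The standard independent learner is IQL (Tan, 1993), in which each agent runs the algorithm of Watkins (1989) as if it were alone.

Claus and Boutilier (1998) showed that IQL can miss the optimum of a $3\times3$ game. An action that belongs to the optimum looks bad when a partner miscoordinates, so the agents abandon it. Much later work changes the algorithm to avoid this failure (Table 1). To our knowledge, it has remained open whether the original algorithm is guaranteed to reach the team optimum under any choice of its parameters.

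We show that it is, with the discount factor as the decisive parameter. Our results are the following.

- If $\epsilon$ is small and $1/(1-\gamma)$ is polynomially large in $1/\epsilon$, then IQL earns nearly the optimal average reward in every irreducible cooperative Markov game (Section 4). The same holds when rewards differ but all agents have the same unique best policy. In a stag hunt, IQL therefore selects the payoff-dominant equilibrium, however risky it is.
- The horizon has to grow as exploration vanishes. There is a $2\times2$ game in which IQL loses half the optimal reward for every fixed $\gamma$ as $\epsilon\to0$ (Section 5).
- One schedule for $(\epsilon,\gamma)$, the same for all games, drives the fraction of suboptimal steps to zero almost surely (Section 5).

These are long-run results in the tradition of stochastic stability. Our bound on the transient is exponential in the horizon, and we make no claim of sample efficiency.

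**Table 1.** Long-run guarantees for learning in cooperative games.

| Work | Difference from IQL | Games | Outcome |
|---|---|---|---|
| Claus & Boutilier (1998) | none ($\gamma=0$) | one state | an equilibrium |
| Lauer & Riedmiller (2000) | values never decrease | deterministic | optimum |
| Wang & Sandholm (2002) | joint actions observed | stochastic | optimum |
| Chasparis et al. (2013) | aspiration rule | one state | optimum |
| Arslan & Yüksel (2017) | synchronized phases, inertia | stochastic | an equilibrium |
| Yongacoglu et al. (2022) | synchronized phases, aspirations | stochastic | optimum |
| **This work** | **none** | stochastic, irreducible | optimum |

## 2 Related Work

**Modified independent learners.** Optimistic, hysteretic and lenient variants of IQL give less weight to bad outcomes; see Matignon et al. (2012) and Wei and Luke (2016). Leslie and Collins (2005) prove convergence to smoothed equilibria for a normalized variant in two-player matrix games. The closest guarantee to ours is that of Yongacoglu et al. (2022), who obtain team optimality for discounted costs without action sharing. Their agents freeze their policies during synchronized phases and compare the results with explicit aspiration levels. Martucci et al. (2026) and Wang and Wu (2026) study equilibrium selection under other purpose-built dynamics.

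**Unmodified Q-learners.** Wunder et al. (2010) and Banchio and Mantegazza (2022) analyze continuous-time approximations in small games. Dolgopolov (2024) and Xu and Zhao (2024) study constant step sizes as $\epsilon\to0$ with $\gamma$ fixed. They show that $\epsilon$-greedy learners end at the Nash equilibrium in prisoner's dilemmas and Bertrand-type games. We take the limits in the opposite order.

**Techniques.** That slowly adapting aspirations favor efficient outcomes is known from Karandikar et al. (1998) and Chasparis et al. (2013). Banchio and Mantegazza (2022) note a resemblance between such rules and Q-learning. Using the discount factor as a tuning parameter for an average-reward problem, and telescoping greedy value estimates along the trajectory, are techniques from the single-agent analysis of Wei et al. (2020). Our last step compares the probabilities of leaving and entering a set, as in Ellison (2000).

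## 3 Preliminaries

A Markov game has $n$ agents, a set $\mathcal S$ of $S$ states, and action sets $\mathcal A_i$ with $2\le|\mathcal A_i|\le A$. At step $t=0,1,\dots$ the agents see $s_t$ and choose $a_t=(a_t^1,\dots,a_t^n)$. Rewards $r_t^i\in[0,1]$ and the next state $s_{t+1}$ are then drawn from a law that depends only on $(s_t,a_t)$. The game is *cooperative* if all agents receive the same reward.

A *policy* $\pi=(\pi^1,\dots,\pi^n)$ maps states to joint actions. We assume that the game is *irreducible*, meaning that every policy induces an irreducible Markov chain. Write $\mathbb E_\pi$ for the expectation over one stationary transition under $\pi$. The average reward of agent $i$ is $J^i(\pi)=\mathbb E_\pi[r^i]$, and $J^i_*=\max_\pi J^i(\pi)$.

A Q-learner with constant step size $\alpha\in(0,1)$ slightly underweights self-transitions. To account for this, define
$$\omega_t=1-\alpha\mathbf 1\{s_{t+1}=s_t\},\qquad J^i_\alpha(\pi)=\frac{\mathbb E_\pi[\omega r^i]}{\mathbb E_\pi[\omega]},\qquad \rho^i=\max_\pi J_\alpha^i(\pi).$$
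We have $J^i_\alpha\ge\mathbb E_\pi[\omega r^i]\ge J^i-\alpha$. Applying the same bound to $1-r^i$ gives
$$|J_\alpha^i(\pi)-J^i(\pi)|\le\alpha. \tag{1}$$
If there is only one state, or if there are no self-transitions, then $J^i_\alpha=J^i$.

The game is **aligned** if $\Pi^*=\arg\max_\pi J^i_\alpha(\pi)$ is the same set for all $i$. Every cooperative game is aligned. A joint action $a$ is *optimal at $s$* if $a=\pi(s)$ for some $\pi\in\Pi^*$. Step $t$ is a *mistake* if $a_t$ is not optimal at $s_t$. We write $\mathrm{Err}_T$ for the number of mistakes in the first $T$ steps.

## 4 Independent Q-Learning with a Long Horizon

Algorithm 1 is the usual $\epsilon$-greedy Q-learning. Throughout, $H=1/(1-\gamma)$ and $V_t^i(s)=\max_bQ_t^i(s,b)$.

> **Algorithm 1: IQL for agent $i$**
>
> **Parameters:** $\alpha,\epsilon,\gamma\in(0,1)$. **Initialization:** any table $Q_0^i$ with entries in $[0,H]$.
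>
> For $t=0,1,\dots$:
> 1. With probability $\epsilon$, independently of everything else, *explore* by drawing $a_t^i$ uniformly. Otherwise take $a_t^i\in\arg\max_bQ_t^i(s_t,b)$, breaking ties arbitrarily.
> 2. Observe $r^i_t$ and $s_{t+1}$, and update the single entry
> $$Q^i_{t+1}(s_t,a_t^i)=(1-\alpha)Q_t^i(s_t,a_t^i)+\alpha\big(r_t^i+\gamma V_t^i(s_{t+1})\big).$$

The key idea is to read the target as $V(s')+(r-V(s')/H)$. When $H$ is large, $V/H$ is nearly constant across states and changes slowly, so it acts as an aspiration level.

Suppose the agents play an optimal policy while their aspirations are below its payoff. Their greedy entries then rise linearly in time, and the other entries catch up only when explored. The lead becomes so large that the chance of losing it is smaller than every power of $\epsilon$. When aspirations are only slightly below the optimum, starting such a run costs just a fixed power of $\epsilon$.

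**Theorem 1.** *Fix $\alpha\in(0,1)$, an irreducible aligned game, and $\delta>0$. There are $K$ and $\epsilon_0>0$ such that the following holds whenever $0<\epsilon\le\epsilon_0$ and $H\ge\epsilon^{-K}$. For every initialization and every $\lambda\ge1$, with probability at least $1-e^{-\lambda}$,*
$$\mathrm{Err}_T\le\delta T+\lambda e^{H}\qquad\text{for all }T.$$
*In particular, $\limsup_T\mathrm{Err}_T/T\le\delta$ almost surely.*

Let $\mathrm{gap}$ be the smallest positive value of $J^i_*-J^i(\pi)$ over all $i$ and $\pi$. Call $\alpha$ *admissible* if $2\alpha<\mathrm{gap}$, or if there is one state, or if there are no self-transitions.

**Corollary 2.** *Fix an irreducible game, an admissible $\alpha$, and $\delta>0$. Suppose the game is cooperative, or that one policy is the unique maximizer of every $J^i$. There are $K$ and $\epsilon_0>0$ such that, for $0<\epsilon\le\epsilon_0$ and $H\ge\epsilon^{-K}$, almost surely*
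$$\liminf_{T\to\infty}\frac1T\sum_{t<T}r_t^i\ge J^i_*-\delta\qquad\text{for all }i.$$
*In a cooperative game with arbitrary $\alpha\in(0,1)$, the same holds with $J^i_*-2\alpha-\delta$.*

In a matrix game every step size is admissible. There the term $\gamma V$ carries no information about the future and is often dropped, yet Corollary 2 shows that it is enough to select the optimum.

### 4.1 Proof sketch of Theorem 1

We track the following quantities:
$$M_t^i=\max_sV_t^i(s),\qquad m_t^i=\min_sV^i_t(s),\qquad \sigma_t=\max_i(M^i_t-m^i_t),\qquad d_t^i=\rho^i-M_t^i/H.$$
We call $\sigma_t$ the *span* and $d_t^i$ the *deficit* of agent $i$. As usual, $x^\pm=\max(\pm x,0)$.

The constants $c_0,c_1,C_1,C_3,\beta_0$ below depend only on the game and $\alpha$. The other parameters are chosen in this order: a small accuracy $\beta$, a large block length $L$, a large $K$, and a small $\epsilon_0$. All lemmas assume such a choice.

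Time is cut into *blocks* of $L$ steps, and the multiples of $L$ are called *boundaries*. An *epoch* consists of $N=\lfloor\beta H/(4L)\rfloor$ blocks. Roughly, a block is *regular* if nobody explores, the span is small, and the noise averages out. Appendix A.2 gives the exact definition. Probabilities below are conditional on the history at the starting boundary, which may be a stopping time.

**Lemma 3.** *Let $t$ be a boundary and $\lambda\ge1$. With probability at least $1-e^{-\lambda}$, for every $j$, at most $\beta^2j+L\lambda+\log_2(1+\sigma_t)$ of the next $j$ blocks are irregular.*

The next lemma shows that mistakes lower every agent's aspiration, while optimal play moves it toward the optimum.

**Lemma 4.** *There are constants $0<c_1\le1\le C_1$ with the following property. If the block starting at $t$ is regular and a fraction $\nu$ of its steps are mistakes, then for every $i$, with $d=d^i_t$,*
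$$M^i_{t+L}-M^i_t\le L\,(C_1d^+-c_1d^--c_1\nu+\beta^2), \tag{2}$$
$$m^i_{t+L}-m^i_t\ge L\,(c_1d^+-C_1d^--C_1\nu-\beta^2). \tag{3}$$

Call a time $t$ *modest* if $d_t^i\ge\beta$ for all $i$. Call a block *coordinated* if, at each of its steps, every greedy joint action is optimal. The following lemma is the core of the proof.

**Lemma 5.** *There are a constant $\beta_0>0$ and an exponent $k_1=k_1(\beta,L)$ with the following property. Let $\tau$ be a modest boundary, and let $E$ be the event that all but at most $\beta N$ of the next $N$ blocks are coordinated.*

*(a) Always, $\Pr(E)\ge\exp(-\epsilon^{k_1+1}N)$.*

*(b) If $m_\tau^i\ge H(\rho^i-\beta_0)$ for all $i$, then $\Pr(E)\ge1-\exp(-\epsilon^{k_1}N)$.*

The agents' aspirations can differ, and one agent with a high aspiration can disrupt coordination. By (2), the resulting mistakes lower that agent's aspiration. We record this progress in the potential
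$$\Phi_t=\sum_i\Big(\rho^i-\beta-\frac{m_t^i}{H}\Big)^++\Lambda\sum_i(2\beta-d_t^i)^+,\qquad\Lambda=\frac{nC_1+1}{c_1}.$$
Call a block *good* if it is regular and either contains no mistake or starts at a time that is not modest.

**Lemma 6.** *There is a constant $C_3$ such that every block, with start $t$ and mistake fraction $\nu$, satisfies*
$$\tfrac HL(\Phi_{t+L}-\Phi_t)\le-c_1\Phi_t-\nu+C_3\beta+C_3\mathbf 1\{\text{the block is not good}\}.$$

By Lemma 6, a bounded number of epochs made mostly of good blocks brings $\Phi$ close to zero. By Lemma 5(a), this happens from any configuration with probability at least $\exp(-O(\epsilon^{k_1+1}N))$. By Lemma 5(b), the process then leaves the region of small $\Phi$ with probability $O(\exp(-\epsilon^{k_1}N))$ per epoch. Leaving is far less likely than entering, so the process spends almost all its time there. Appendix C gives the full argument.

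## 5 Coupling the Horizon to the Exploration Rate

Theorem 1 makes $H$ grow as $\epsilon$ shrinks. Some growth is necessary, because of the "hot stove" effect of Denrell and March (2001).

Consider two agents with one state and the actions *safe* and *risky*. The common reward is Bernoulli$(2/3)$ if both play risky, and exactly $1/3$ otherwise. The optimal average reward is $2/3$.

**Theorem 7.** *In this game, start all entries at $H$ and let $k=\lceil2H/\alpha\rceil$. For all $\alpha,\epsilon,\gamma\in(0,1)$,*
$$\limsup_{T\to\infty}\frac1T\,\mathbb E\sum_{t<T}r_t\le\frac13+\epsilon k3^k.$$

*Proof.* By induction $Q^1(\text{safe})\ge H/3$ at all times, since its target is at least $1/3+\gamma H/3=H/3$. So when agent 1 plays risky greedily, that entry is at least $H/3$, and its update is $Q\leftarrow(1-\alpha/H)Q+\alpha r$. A reward of $1/3$ does not increase it. A reward of $0$ multiplies it by $1-\alpha/H$.

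Consider a maximal stretch without exploration. If $k$ successive plays of (risky, risky) yield $0$, then $Q^1(\text{risky})\le e^{-2}H<H/3$, and agent 1 plays safe for the rest of the stretch. Each batch of $k$ such plays yields only zeros with probability $3^{-k}$. Hence a stretch contains at most $k3^k$ such plays in expectation, given the history at its start.

Every stretch starts at time $0$ or right after an exploration. The expected number of plays of (risky, risky) in $T$ steps is therefore at most $2\epsilon T+(1+2\epsilon T)k3^k$. Each adds $1/3$ to the expected reward. ∎

Thus $H$ must be at least of order $\log(1/\epsilon)$. On the other hand, the constants of Theorem 1 need not be known.

**Theorem 8.** *Run Algorithm 1 in phases $j=2,3,\dots$, carrying the tables over. Phase $j$ uses $\epsilon_j=1/j$ and $H_j=j^j$, and lasts $\lceil e^{2H_{j+1}}\rceil$ steps. In every irreducible aligned game, $\mathrm{Err}_T/T\to0$ almost surely.*

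*Proof.* Fix $\delta>0$. Theorem 1 applies to every sufficiently late phase, and we use it with $\lambda=j$. By the Borel–Cantelli lemma, almost surely, for all large $j$ and all $t$, the first $t$ steps of phase $j$ contain at most $\delta t+je^{H_j}$ mistakes. If $T$ lies in phase $j$, then $\mathrm{Err}_T\le O(1)+\delta T+j^2e^{H_j}$, while $T\ge e^{2H_j}$. Since $\delta$ is arbitrary, the claim follows. ∎

## 6 Conclusions

Ordinary independent Q-learning attains the team optimum in irreducible cooperative Markov games when its horizon is long relative to its exploration rate. The bootstrapped value supplies the aspiration level that earlier algorithms add by design. Three questions remain open: whether the exponential transient can be shortened, whether irreducibility can be relaxed, and what the same limit selects when interests conflict.

## A Omitted Proofs in Section 4: Lemmas 3 and 4

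We drop the index $i$ when discussing a single agent. We use three standard results.

- **Optimality equation** (Puterman, 1994, Section 8.4). In a finite MDP in which every policy is irreducible, there is a function $v$ with $g+v(s)=\max_a\mathbb E[r+v(s')\mid s,a]$ for all $s$, where $g$ is the optimal average reward.
- **Ville's inequality.** A nonnegative supermartingale started at $1$ ever exceeds $e^\lambda$ with probability at most $e^{-\lambda}$.
- **Azuma–Hoeffding.** Let $X_j$ be a martingale with $X_0=0$ whose increments lie in predictable intervals of length one. Then $\exp(xX_j-x^2j/8)$ is a supermartingale, and $\Pr(X_j\ge xj)\le e^{-2x^2j}$ for $x>0$.

### A.1 Auxiliary Lemmas

**Lemma 9.** *There are functions $v^i$ such that*
$$\Delta^i(s,a):=v^i(s)-\mathbb E[\omega(r^i-\rho^i)+v^i(s')\mid s,a]\ge0,$$
*with equality exactly when $a$ is optimal at $s$. Every policy that uses only optimal actions lies in $\Pi^*$.*

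*Proof.* Under the reward $\omega(r^i-\rho^i)$, policy $\pi$ has average reward $\mathbb E_\pi[\omega](J^i_\alpha(\pi)-\rho^i)$, whose maximum is $0$. The optimality equation gives $v^i$ with $\min_a\Delta^i(s,a)=0$ for every $s$. Moreover $\mathbb E_\pi[\Delta^i]=\mathbb E_\pi[\omega](\rho^i-J_\alpha^i(\pi))$. Stationary distributions have full support, so $\pi\in\Pi^*$ if and only if $\Delta^i(s,\pi(s))=0$ for all $s$. Both claims follow. ∎

**Movement of the tables.** Entries stay in $[0,H]$, so each target is within $1$ of $V_t(s_{t+1})$. By induction, for $u\ge t$,
$$M_u\le M_t+(u-t),\qquad m_u\ge m_t-(u-t),\qquad Q_u(s,b)\ge\min\{Q_t(s,b),\,m_t-(u-t)\}. \tag{4}$$
Let $F^i_t$ be the smallest entry of $Q^i_t$, and define the *spread* $G_t=\max_i(M_t^i-F_t^i)\ge\sigma_t$. By (4), both $\sigma$ and $G$ grow by at most $2$ per step.

**Visiting states.** Fix a state $z$ and let $\mathcal Z_0=\{z\}$. Obtain $\mathcal Z_{j+1}$ from $\mathcal Z_j$ by adding every state from which all joint actions lead to $\mathcal Z_j$ with positive probability. If this sequence stalled before reaching $\mathcal S$, some policy would make the complement closed, contradicting irreducibility. So there is $p_0>0$ such that, whatever the agents do, $z$ is among $s_t,\dots,s_{t+S-1}$ with conditional probability at least $p_0$.

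A *slot* is an interval of $L_0=2S^3A$ steps. It is *covering* if each of its $2SA$ consecutive pieces of length $S^2$ visits every state. This has conditional probability at least $p_1=p_0^{2S^2A}$. Put $\mu=\min(\alpha,1-\alpha)$ and $\theta=\mu^{L_0}$.

**Lemma 10.** *If the slot starting at $t$ is covering and nobody explores in it, then each agent satisfies $M_{t+L_0}\le M_t+L_0-\theta(M_t-m_t)$.*

*Proof.* Call an entry *low* at time $u$ if it is at most $M_t+(u-t)-\mu^{u-t}(M_t-m_t)$. Call a state low if all its entries are low. The state attaining $m_t$ is low at time $t$.

The threshold increases with $u$. By (4) and the update rule, an updated entry is low if it was low before or if the next state was low. In particular, low entries stay low.

Take two consecutive pieces, and suppose some state is not low at their start. If no new entry became low during them, the trajectory would at some step pass from a state that is not low to a low state. The greedy entry played at that step is not low and becomes low, a contradiction. There are $SA$ disjoint pairs of pieces and at most $SA$ entries, so all entries end up low. ∎

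**Lemma 11.** *Let $y_0,\dots,y_j\ge0$, $Y>0$ and $b\ge1$. Suppose $y_{l+1}\le y_l+bY$ for all $l<j$, and $y_{l+1}\le\max(Y,y_l/2)$ for all but $f$ of these indices. Then at most $\lceil\log_2\max(1,y_0/Y)\rceil+(b+2)f$ indices $l<j$ have $y_l>Y$.*

*Proof.* Consider the nonnegative integer $\lceil\log_2\max(1,y_l/Y)\rceil$. At an exceptional index it increases by at most $b+1$. At any other index it does not increase, and it decreases if $y_l>Y$. ∎

### A.2 Proof of Lemma 3

Take $L$ such that $\sqrt L$ is a multiple of $L_0$. Cut each block into $\sqrt L$ *segments* of equal length, and each segment into slots. By the definition of $\Delta^i$,
$$\xi_u^i=\omega_u(r^i_u-\rho^i)+v^i(s_{u+1})-v^i(s_u)+\Delta^i(s_u,a_u)$$
is a bounded martingale difference. A block is *typical* if the following hold:

- **(T1)** Nobody explores.
- **(T2)** In each segment, at least a fraction $p_1/2$ of the slots are covering.
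- **(T3)** $|\sum_{u\in I}\xi^i_u|\le L^{2/3}$ for every $i$ and every subinterval $I$ of the block.

Let $B=4\sqrt L/\theta$, and take $L$ large enough that $B\le L$. A block is **regular** if it is typical and starts with $\sigma\le B$.

By Lemma 10 and (4), each segment of a typical block takes the span from $\sigma$ to at most
$$(1-\theta)\sigma+2\sqrt L\le\max\{B,(1-\theta/2)\sigma\}.$$
So for large $L$, a typical block takes $\sigma$ to at most $\max(B,\sigma/2)$. In a regular block, $\sigma\le2B$ throughout and $\sigma\le B$ at the end.

By Azuma–Hoeffding, a block fails to be typical with conditional probability at most
$$nL\epsilon+\sqrt L\,e^{-c\sqrt L}+2nL^2e^{-cL^{1/3}}\le1/L,$$
where $c>0$ depends only on the game and $\alpha$. Let $f_j$ count the atypical blocks among the next $j$. Then $\exp(f_j-2j/L)$ is a supermartingale. With probability at least $1-e^{-\lambda}$, therefore, $f_j\le2j/L+\lambda$ for all $j$.

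Apply Lemma 11 to the spans at the boundaries, with $Y=B$ and $b=\sqrt L$. The number of irregular blocks is at most $(\sqrt L+3)f_j+1+\log_2(1+\sigma_t)$. For large $L$ this is at most the claimed bound. ∎

### A.3 Proof of Lemma 4

In this proof, $O(\cdot)$ depends only on the game and $\alpha$. Define
$$x_u=r_u-V_u(s_{u+1})/H,\qquad z_u=x_u+V_u(s_{u+1})-V_u(s_u).$$
All play in the block is greedy, so the played entry changes by $\alpha z_u$. Consequently $D_u:=V_{u+1}(s_u)-V_u(s_u)\ge\alpha z_u$. Consider
$$\Gamma_u=\frac1\alpha\sum_{s,b}Q_u(s,b)-V_u(s_u),\qquad\Gamma'_u=\frac1\alpha\sum_sV_u(s)-V_u(s_u).$$

- If $s_{u+1}\ne s_u$, their increments are $x_u$ and $x_u+D_u/\alpha-z_u$.
- If $s_{u+1}=s_u$, then $z_u=x_u$, and their increments are $x_u-D_u$ and $(1/\alpha-1)D_u$.

In both cases,
$$\Gamma_{u+1}-\Gamma_u\le\omega_ux_u\le\Gamma'_{u+1}-\Gamma'_u. \tag{5}$$

Throughout the block $|V_u(s)-M_t|\le2L$, and we may assume $H\ge L^2$. For a subinterval $I$, put $\Omega(I)=\sum_{u\in I}\omega_u$ and $R(I)=\sum_{u\in I}\Delta(s_u,a_u)$. Telescoping $v$ and using (T3) gives
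$$X(I):=\sum_{u\in I}\omega_ux_u=d\,\Omega(I)-R(I)+O(L^{2/3}). \tag{6}$$
For the whole block, $(1-\alpha)L\le\Omega\le L$. By Lemma 9, $R$ lies between two positive constant multiples of $\nu L$.

**Proof of (3).** Let $\kappa=S/\alpha-1>0$. Since $\Gamma_u'=\kappa m_u+O(B)$, equations (5) and (6) give
$$\kappa(m_{t+L}-m_t)\ge d\,\Omega-R-O(L^{2/3}).$$
For large $L$ this yields (3).

**Proof of (2).** Let $u^*\in[t,t+L]$ minimize $M_u$. Put $D=M_t-M_{u^*}$ and $U=M_{t+L}-M_{u^*}$. Right after an entry is played in the block, its value is at least $M_{u^*}-2B-1$.

Over $I_1=[t,u^*)$, every entry therefore changes by at least $-D-2B-1$, and $V_u(s_u)$ changes by at most $-D+2B$. With $\kappa'=SA/\alpha-1\ge\kappa$, equation (5) gives
$$X(I_1)\ge-\kappa'D-O(B).$$

Over $I_2=[u^*,t+L)$, every entry changes by at least $-2B-1$. At each state, an entry that is greedy at time $t+L$ changes by at least $U-2B$. Also $V_u(s_u)$ changes by at most $U+2B$. Hence
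$$X(I_2)\ge\kappa U-O(B).$$

Combining these bounds with (6),
$$M_{t+L}-M_t=U-D\le\frac{X(I_2)}\kappa+\frac{X(I_1)}{\kappa'}+O(B)\le\frac{Ld^+}{\kappa}-\frac{(1-\alpha)Ld^-+R}{\kappa'}+O(L^{2/3}).$$
For large $L$ this yields (2). ∎

## B Omitted Proofs in Section 4: Lemma 5

In this appendix, $O(\cdot)$ hides quantities that do not depend on $\epsilon$ or $H$. Set
$$c_0=\frac{p_1}{2L_0},\qquad\beta_0=\frac{c_0c_1}{8C_1}.$$
We require $\beta\le\min\{c_1/12,\beta_0\}$, $12\beta^2\le c_0c_1$, and $L\ge4/(c_1\beta)$.

All blocks considered lie among the $N$ blocks after the modest boundary $\tau$. Since $NL\le\beta H/4$, equation (4) shows that every deficit is at least $\beta/2$ during this time.

A regular coordinated block contains no mistake, so by (3) it raises each $m^i$ by at least $L(c_1\beta/2-\beta^2)$. Any block lowers $m^i$ by at most $L$. Hence, over $j$ consecutive coordinated blocks of which at most $\beta^2j+f$ are irregular,
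$$\text{each } m^i\text{ rises by at least }\ L(c_1\beta/2-3\beta^2)j-2Lf\ \ge\ j-2Lf. \tag{7}$$

### B.1 Keeping and creating a lead

For $\pi\in\Pi^*$, let $\bar Q^i_t=\max\{Q^i_t(s,b):s\in\mathcal S,\ b\ne\pi^i(s)\}$. The *lead* of agent $i$ is $\ell^i_t=m^i_t-\bar Q^i_t$. If all leads are positive, then $\pi$ is the unique greedy policy.

Let $w=\lceil\epsilon^{-1/2}\rceil$. A boundary is **locked** if $\sigma\le w^{1/4}$ and, for some $\pi\in\Pi^*$, all leads are at least $w^{1/2}$.

**Lemma 12.** *Fix an integer $k\ge1$ and let $\epsilon$ be small enough. If $t$ is locked and $j\ge w$, then with probability at least $(1-\epsilon^k)^j$ the next $j$ blocks are coordinated and end at a locked boundary.*

*Proof.* Split the $j$ blocks into windows of between $w$ and $2w$ blocks. It suffices to treat one window with failure probability $\epsilon^k$.

Let $q=2k+2$. The window has more than $q$ steps with exploration with probability at most $(2wLn\epsilon)^{q+1}=o(\epsilon^k)$. Apply Lemma 3 at every boundary of the window with $\lambda=w^{1/8}$. This fails with probability at most $2we^{-w^{1/8}}=o(\epsilon^k)$. Assume that neither failure occurs.

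By (4), the span is $O(w)$ in the window. So any $j'$ consecutive blocks in it contain at most $\beta^2j'+O(w^{1/8})$ irregular ones. Runs of irregular blocks thus have length $O(w^{1/8})$. Since $\sigma\le B$ after a regular block, we get $\sigma=O(w^{1/4})$ throughout the window, and $\sigma=O(w^{1/8})\le w^{1/4}$ at its end.

Let $t'$ be the first time at which some lead is nonpositive, or the end of the window if there is no such time. The steps with exploration split $[t,t')$ into at most $q+1$ stretches.

In a stretch of $h$ steps, $\bar Q$ does not change. By (7), with (4) for the incomplete blocks, the lead rises by at least $h/L-O(w^{1/8})$.

At a step $u$ with exploration, $\bar Q_{u+1}\le(1-\alpha)\bar Q_u+\alpha(M_u+1)$. Together with (4), this gives $\ell_{u+1}\ge(1-\alpha)\ell_u-\sigma_u-2$.

Unrolling these bounds yields
$$\ell_{t'}\ge(1-\alpha)^q\Big(w^{1/2}+\frac{t'-t-q}{L}\Big)-O(w^{1/4})>0.$$
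So $t'$ is the end of the window. Then $t'-t\ge wL$, and the same display gives $\ell_{t'}\ge w^{1/2}$. ∎

**Lemma 13.** *There is an integer $C_2$, independent of $\epsilon$ and $H$, with the following property. Suppose that at a boundary $t$, for some $\pi\in\Pi^*$ and $1\le g\le\epsilon^{-4}$,*
$$Q_t^i(s,\pi^i(s))\ge M^i_t-g\qquad\text{for all }i,s. \tag{8}$$
*Then with probability at least $\epsilon^{C_2g}$, one of the next $C_2g+2w$ boundaries is locked.*

*Proof.* Let $j=\lceil C'g\rceil$, with $C'$ chosen below.

**Step 1.** With probability at least $(\epsilon/A)^{njL}$, every agent explores and draws $\pi^i(s_u)$ at each of the next $jL$ steps. The probability of doing so at a given step does not depend on the history. Conditioned on this event, states and rewards therefore have the law induced by $\pi$.

Define auxiliary tables $\tilde Q^i(s)$, started at the constant $(M^i_t-g)^+$ and updated by
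$$\tilde Q^i(s_u)\leftarrow(1-\alpha)\tilde Q^i(s_u)+\alpha\big(r^i_u+\gamma\tilde Q^i(s_{u+1})\big).$$
By induction, $\tilde Q^i_u(s)\le Q^i_u(s,\pi^i(s))$.

The auxiliary tables are those of Algorithm 1 without exploration in the game whose only joint action at $s$ is $\pi(s)$. The proofs of Lemmas 3 and 4 apply to that game with the same constants. The auxiliary span starts at zero, and the auxiliary deficits are at least the true ones.

By Lemma 3 with $\lambda=1$ and by (7), with probability at least $1/2$ every auxiliary entry ends at or above $M^i_t-g+j-2L^2$. The true entries outside $\pi$ are unchanged and are at most $M^i_t$. So all true leads are now at least $j-g-2L^2$. By (4) and (8), the true span is at most $g+2jL$.

**Step 2.** With probability at least $1-2wLn\epsilon-e^{-2}\ge1/2$, nobody explores in the next $2w$ blocks and the conclusion of Lemma 3 holds with $\lambda=2$. Put $f=2L+\log_2(1+g+2jL)$.

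While all leads are positive, $\bar Q^i$ is frozen. After $j'$ complete blocks and possibly part of another, (7) and (4) show that each lead is at least
$$j'+\big(j-g-2L^2-2Lf-L\big).$$
Since $f$ is logarithmic in $j$, we can choose $C'$, depending only on $L$, so that the bracket is positive for all $g\ge1$. The leads then stay positive and exceed $j'$ after $j'$ blocks.

Because $2\beta^2w+f<w$, one of the last $w$ blocks is regular. At its end $\sigma\le B\le w^{1/4}$ and all leads exceed $w$, so that boundary is locked. The total probability is at least $\frac14(\epsilon/A)^{njL}\ge\epsilon^{C_2g}$ for a suitable $C_2$. ∎

### B.2 Reaching a locked boundary

Group the $N$ blocks into $Z=\lfloor N/W\rfloor$ *periods* of $W=\lceil\epsilon^{-5}\rceil$ blocks, leaving fewer than $W$ blocks over. A period is *wide* if it starts with spread $G>\epsilon^{-4}$.

**Lemma 14.** *With probability at least $1-\exp(-\epsilon^4Z)$, at most $\beta Z/8$ periods are wide.*

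*Proof.* Let $h=\lceil\epsilon^{-2}\rceil$. In any $S$ consecutive steps, a given entry of a given agent is updated with conditional probability at least $p_0\epsilon/A$. So, from any time $t$, the following two events hold together with probability at least $p_1/2$:

- The next $h$ steps begin with a covering slot without exploration.
- Every entry of every agent is updated during these $h$ steps.

In that case, Lemma 10 and (4) give $M_{t+h}\le(1-\theta)M_t+\theta m_t+h$. Each entry at time $t+h$ is a convex combination of its old value, with weight at most $1-\alpha\le1-\theta$, and of targets that are at least $m_t-h$. Thus $F_{t+h}\ge(1-\theta)F_t+\theta m_t-h$, and so $G_{t+h}\le(1-\theta)G_t+2h$.

Since $G_{t+h}\le G_t+2h$ always holds, the conditional mean of $G_{t+h}$ is at most $(1-\theta p_1/2)G_t+2h$. Iterating over a period, the conditional mean of $G_{t+WL}$ is at most $\epsilon^2G_t+O(\epsilon^{-2})$. By Markov's inequality,
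$$\Pr\big(G_{t+WL}>\max(\epsilon^{-4},G_t/2)\big)=O(\epsilon^2).$$

By Azuma–Hoeffding, with probability at least $1-\exp(-\epsilon^4Z)$ this event occurs in only $O(\epsilon^2)Z$ periods. Apply Lemma 11 with $Y=\epsilon^{-4}$ and $b=2WL\epsilon^4=O(1/\epsilon)$. The number of wide periods is at most $1+\log_2H+O(\epsilon)Z$. For large $K$ and small $\epsilon$, this is at most $\beta Z/8$ for every $H\ge\epsilon^{-K}$. ∎

**Lemma 15.** *Assume the hypothesis of Lemma 5(b), and let $k_2=4C_2L+1$. A period that is not wide ends at a locked boundary with probability at least $\epsilon^{k_2}$.*

*Proof.* By (4), all deficits are at most $2\beta_0$. Call a boundary *ready* if (8) holds with $g=4L$ for some $\pi\in\Pi^*$. Any boundary with $G\le4L$ is ready.

Consider a regular block starting at $t$. By (T2), it visits every state at least $c_0L$ times. There are two cases.

*Case 1: at every state, an optimal joint action is played at least once.* Choose one such action $\pi(s)$ for each $s$. Then $\pi\in\Pi^*$ by Lemma 9. Each entry $Q^i(s,\pi^i(s))$ was greedy when played, so by (4) its final value is at least $m_t^i-L\ge M^i_{t+L}-3L$. The block ends at a ready boundary.

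*Case 2: at some state, every visit is a mistake.* Then $\nu\ge c_0$, and by (2) each $M^i$ falls by at least $c_0c_1L/2$. By (4), $F_{t+L}^i\ge\min(F_t^i,m_t^i-L)$. Hence
$$G_{t+L}\le\max\{G_t-c_0c_1L/2,\ 2L\}.$$

So a regular block either ends at a ready boundary or lowers $G$ by at least $c_0c_1L/2$. An irregular block raises $G$ by at most $2L$.

By Lemma 3, with probability at least $1/2$, at most $\beta^2j+O(\log(1/\epsilon))$ of the first $j=\lfloor W/2\rfloor$ blocks are irregular. If none of these $j$ blocks ended at a ready boundary, the spread would then be at most
$$\epsilon^{-4}-c_0c_1Lj/4+O(\log(1/\epsilon))<0,$$
which is impossible.

From the first ready boundary, Lemma 13 gives a locked boundary within $4C_2L+2w$ blocks with probability at least $\epsilon^{4C_2L}$. At least $w$ blocks of the period remain. By Lemma 12 with $k=6$, the period then ends locked with probability at least $1/2$. The product of the three probabilities is at least $\epsilon^{k_2}$. ∎

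### B.3 Proof of Lemma 5

Set $k_1=2k_2+8$.

**Part (a).** By Lemma 14, with probability at least $1/2$ a boundary with $G\le\epsilon^{-4}$ occurs within $\beta N/8$ blocks. At the first such boundary, (8) holds with $g=\epsilon^{-4}$ for any $\pi\in\Pi^*$. Apply Lemma 13, which takes at most $\beta N/2$ further blocks. Then apply Lemma 12 with $k=k_1+2$ to all remaining blocks. For large $K$ we obtain
$$\Pr(E)\ge\tfrac12\,\epsilon^{C_2\epsilon^{-4}}\,(1-\epsilon^{k_1+2})^N\ge\exp(-\epsilon^{k_1+1}N).$$

**Part (b).** Let $p=\epsilon^{k_2}$. For $0\le j\le Z$, let $X_j$ indicate that the boundary $\tau+jWL$ is not locked. For $j<Z$, let $Y_j$ indicate that the period starting there is wide.

By Lemma 12 with $k=k_2+6$, a period that starts locked is coordinated throughout and ends locked, except with probability at most $2\epsilon p$. Together with Lemma 15, this gives
$$\mathbb E[X_{j+1}\mid\text{past}]\le(1-p)X_j+pY_j+2\epsilon p.$$
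Sum over $j$ and apply Azuma–Hoeffding with deviation $\epsilon pZ$. With probability at least $1-\exp(-\epsilon^2p^2Z)$,
$$\sum_{j<Z}X_j\le\frac1p+\sum_{j<Z}Y_j+3\epsilon Z.$$

Likewise, with probability at least $1-\exp(-\epsilon^2Z)$, at most $3\epsilon Z$ periods start locked and contain an uncoordinated block. With Lemma 14, it follows that at most $\beta Z/2$ periods contain an uncoordinated block. The leftover blocks number fewer than $W\le\beta N/2$, so $E$ holds.

Since $Z\ge\epsilon^5N/4$, the failure probability is at most $3\exp(-\epsilon^{2k_2+2}Z)\le\exp(-\epsilon^{k_1}N)$ for large $K$. ∎

## C Omitted Proofs in Section 4: Lemma 6, Theorem 1 and Corollary 2

### C.1 Proof of Lemma 6

Write $\psi^i_t=(\rho^i-\beta-m^i_t/H)^+$ and $\chi^i_t=(2\beta-d^i_t)^+$. Both lie in $[0,2]$, and by (4) both increase by at most $L/H$ in a block. For large $C_3$, this proves the claim for blocks that are not good.

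Now take a regular block. We may assume $2L/H\le\beta$.

If $\psi_{t+L}=0$, then $\frac HL(\psi_{t+L}-\psi_t)\le-c_1\psi_t$. Otherwise (4) gives $\rho-m_t/H>\beta-L/H$. Since $d_t\ge\rho-m_t/H-L/H$, it follows that $d_t\ge\psi_t\ge0$. Also $\psi_{t+L}-\psi_t\le(m_t-m_{t+L})/H$. Using (3), in both cases
$$\tfrac HL(\psi_{t+L}-\psi_t)\le-c_1\psi_t+C_1\nu+\beta^2. \tag{9}$$

If $\chi_{t+L}=0$, then $\frac HL(\chi_{t+L}-\chi_t)\le-c_1\chi_t$. Otherwise (4) gives $d_t\le3\beta$, and $\chi_{t+L}-\chi_t\le(M_{t+L}-M_t)/H$. We also have $d_t^-\ge\chi_t-2\beta$. Using (2), in both cases
$$\tfrac HL(\chi_{t+L}-\chi_t)\le-c_1\chi_t-c_1\nu\,\mathbf 1\{\chi_{t+L}>0\}+(3C_1+3)\beta. \tag{10}$$

Add (9) and $\Lambda$ times (10) over all agents. If $\nu=0$, the claim follows. If $t$ is not modest, some agent has $d_t<\beta$. That agent has $M_{t+L}\ge m_t-L\ge M_t-2L$, so $\chi_{t+L}>0$. The total coefficient of $\nu$ is then at most $nC_1-\Lambda c_1=-1$. ∎

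### C.2 Proof of Theorem 1

Let $\Phi^*=7C_3\beta/c_1$. Choose $\beta$ small enough that also $\Phi^*+2\beta\le\beta_0$ and $5C_3\beta\le\delta$. Call an epoch *successful* if at most $2\beta N$ of its blocks are not good.

**Step 1: the effect of a success.** Let $\eta=NL/H\in[\beta/8,\beta/4]$. Iterating Lemma 6 over a successful epoch gives
$$\Phi_{\rm end}\le(1-c_1\eta/2)\,\Phi_{\rm start}+3C_3\beta\eta.$$
So a successful epoch preserves the inequality $\Phi\le\Phi^*$. Since $\Phi\le2n(1+\Lambda)$, there is $k_0$, independent of $\epsilon$ and $H$, such that $\Phi\le\Phi^*$ after any $k_0$ consecutive successes.

**Step 2: the probability of a success.** Apply Lemma 3 with $\lambda=\beta N/(2L)$. Except with probability $\exp(-\beta N/(2L))$, the epoch has at most $\beta N$ irregular blocks.

Let $\tau$ be the first modest boundary at which a block of the epoch starts, if there is one. Regular blocks before $\tau$ are good, and so are regular coordinated blocks. The epoch therefore succeeds if it has at most $\beta N$ irregular blocks and either $\tau$ does not exist or the event $E$ of Lemma 5 holds.

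By Lemma 5(a), from any history the epoch succeeds with probability at least
$$\exp(-\epsilon^{k_1+1}N)-\exp(-\beta N/(2L))\ge\exp(-2\epsilon^{k_1+1}N).$$

If the epoch starts with $\Phi\le\Phi^*$, then (4) gives $\rho^i-m^i_\tau/H\le\Phi^*+\beta+\beta/4\le\beta_0$ for all $i$. By Lemma 5(b), the epoch then fails with probability at most $2\exp(-\epsilon^{k_1}N)$.

**Step 3: counting failures.** Group the epochs into *rounds* of $k_0$ epochs, so that a round has $T_0=k_0NL$ steps. Let $I_j$ indicate that round $j$ contains a failed epoch, and set $I_0=1$. Define
$$p=\exp(-2k_0\epsilon^{k_1+1}N),\qquad q=2k_0\exp(-\epsilon^{k_1}N).$$
Steps 1 and 2 give
$$\mathbb E[I_j\mid\text{past}]\le q+(1-p)I_{j-1}.$$
For large $K$ and small $\epsilon$, we have $q\le\beta p$.

Apply Ville's inequality to the Azuma–Hoeffding supermartingale with $x=\beta p$. With probability at least $1-e^{-\lambda}$, for all $j$,
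$$\sum_{l=1}^j\big(I_l-\mathbb E[I_l\mid\text{past}]\big)\le\beta pj+\frac{\lambda}{\beta p}.$$
Rearranging gives $\sum_{l=1}^jI_l\le2\beta j+2\lambda/(\beta p^2)$ for all $j$.

**Step 4: counting mistakes.** Multiply Lemma 6 by $L$ and sum over the blocks of the first $j$ rounds. Since $\Phi\ge0$,
$$\mathrm{Err}_{jT_0}\le H\Phi_0+3C_3\beta\,jT_0+C_3T_0\sum_{l=1}^jI_l.$$
An incomplete round adds at most $T_0$ mistakes. Hence, for all $T$,
$$\mathrm{Err}_T\le5C_3\beta T+H\Phi_0+T_0+\frac{2C_3T_0\lambda}{\beta p^2}.$$
We have $T_0\le k_0H$, and $p^{-2}\le e^{H/2}$ for small $\epsilon$. So the last three terms total at most $\lambda e^H$. Letting $\lambda\to\infty$ gives the almost sure statement. ∎

### C.3 Proof of Corollary 2

By (1) and the sentence after it, the game is aligned in every case covered by the corollary. Let $\underline J^i=\min_{\pi\in\Pi^*}J^i(\pi)$. The same facts show that $\underline J^i\ge J^i_*-2\alpha$, and that $\underline J^i=J^i_*$ when $\alpha$ is admissible.

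Restrict the game to optimal joint actions. By Lemma 9, the policies of the restricted game are exactly $\Pi^*$. The optimality equation for the reward $-r^i$ gives a function $\tilde v$ such that
$$\mathbb E[r^i+\tilde v(s')\mid s,a]\ge\underline J^i+\tilde v(s)\qquad\text{whenever }a\text{ is optimal at }s.$$
For any other joint action, this inequality fails by at most $C=1+\max\tilde v-\min\tilde v$. Sum along the trajectory and use the strong law for bounded martingale differences. Almost surely,
$$\sum_{t<T}r^i_t\ge T\underline J^i-C\,\mathrm{Err}_T-o(T).$$
Applying Theorem 1 with accuracy $\delta/C$, where $C$ is maximized over the agents, completes the proof. ∎
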